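# Distance-based tracking of a moving target without speed advantage

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study an agent in $\mathbb{R}^n$, $n\ge2$, with discrete-time single-integrator dynamics and a saturated input. Once per period it measures its exact distance to a target that may turn arbitrarily and may be as fast as the agent. We construct a randomized recursive law whose excitation is tuned by the range increments. For every target trajectory independent of the agent's random choices, the expected distance exceeds the initial distance by at most $O(n^2)$ step lengths, uniformly in time. The order $n^2$ is optimal when the target's speed limit is at least half of the agent's. If the target reacts to the agent's past positions, the bound at time $k$ increases by $O(n\log k)$. At equal speeds, no law has a time-uniform bound against such targets, and no deterministic law has one even against fixed trajectories.

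## I. INTRODUCTION

Small robots often carry a ranging radio and odometry, but no sensor for the relative position of a neighbour. One of the simplest collective tasks for such robots is to keep up with each other. When the robots are identical, the one being followed has the same speed limit as its follower. This paper asks whether distance measurements suffice in that situation.

Adaptive localization of a source from distances goes back to Dandach et al. [2]. Fidan et al. [3] combined it with pursuit, using an excitation that fades with the distance. Nguyen and Xie [1] brought this scheme to discrete time, with a resetting least-square estimator and input saturation. They proved boundedness for a static target and observed in simulation that a moving target is also followed. Convergence with a static landmark was established later in [4].

The guarantees we know for arbitrarily moving targets need a faster agent. Shames et al. [5] treat slow drift. Matveev et al. [6] and Dong et al. [7] use continuous ranging and a strictly slower target with bounded acceleration. Bopardikar et al. [8] obtain capture in the plane, with two readings per round, for speed ratios below $1/2$. At equal speeds, the closest results are negative and concern inexact position sensors. The worst-case distance grows like $t^{1/3}$ under bounded errors [9], and linearly under errors proportional to the range [10].

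Two difficulties arise at equal speeds. First, under saturation every probing motion is taken from the forward speed, and distance lost to a target fleeing at full speed is never recovered. The excitation must therefore fade although the distance does not. Second, a range increment mixes the agent's heading error with the target's unknown step, so the target can mask one with the other.

We resolve both by arranging that, on average, the agent loses less on probing and heading errors than the target loses on its manoeuvres. The table gives the resulting minimax expected distance at a large time $k$, in step lengths, for equal speeds and zero initial distance.

| Control law | Target | Minimax expected distance |
|---|---|---|
| randomized | fixed trajectory | $\Theta(n^2)$ |
| randomized | reacts to the past | between $c_n\sqrt{\log k}/\log\log k$ and $O(n^2+n\log k)$ |
| deterministic | fixed trajectory | at least $c\sqrt{k/\log k}$ |

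Several ingredients are borrowed. The squared-range regression, the modulated excitation and the resetting follow [1], [3]. One-point gradient estimates and ellipsoidal probing come from bandit optimization [11], [12]. The leakage in our estimator resembles the $e$-modification of [13].

Section II presents the model and the law. Section III proves the upper bounds and applies them to groups of identical agents. Section IV proves the lower bounds, and Section V concludes.

## II. PROPOSED SYSTEM

### A. Dynamics model of the agent and the target

The unit of length is the largest distance that the agent can travel in one sampling period. The positions $p_k$ of the agent and $q_k$ of the target lie in $\mathbb{R}^n$, $n\ge2$, start at fixed points, and satisfy

$$p_{k+1}=p_k+u_k,\quad q_{k+1}=q_k+w_k,\quad \|u_k\|\le1,\quad \|w_k\|\le\rho\le1. \tag{1}$$

Put $x_k=q_k-p_k$, $d_k=\|x_k\|$ and $\theta_k=x_k/d_k$. If $d_k=0$, let $\theta_k$ be any unit vector.

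**Definition II.1.** A *control law* chooses $u_k$ as a measurable function of $d_0,\dots,d_k$ and a random seed. It is *deterministic* if it does not use the seed.

**Definition II.2.** A target is *reactive* if $w_k$ is a function of $p_0,\dots,p_k$ and of private randomness independent of the seed. It is *oblivious* if its whole trajectory is independent of the seed.

Both kinds of target may know the law. Every fixed trajectory is oblivious.

### B. Estimator

The design has one parameter $\alpha\in(0,\alpha_0]$, where $\alpha_0$ is a sufficiently small absolute constant. Set

$$\gamma=\frac{\alpha^2}{n},\quad \varepsilon=\gamma^2,\quad R_0=\frac1{\alpha\varepsilon}=\frac{n^2}{\alpha^5},\quad R_1=\frac{R_0}{\alpha}. \tag{2}$$

The estimator state is a vector $z_k$ with $\|z_k\|<1$. Its direction estimates $\theta_k$, and its distance from the unit sphere expresses the uncertainty. Define

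$$b_k=1-\|z_k\|^2,\qquad \Gamma_k=\big(b_k(I-z_kz_k^\top)\big)^{1/2}. \tag{3}$$

The seed is a sequence of independent vectors $\sigma_k$, uniform on the unit sphere. With $\eta(t)=\max\{-1,\min\{t,1\}\}$, the update is

$$\zeta_k=\frac{d_{k+1}^2-d_k^2-\|u_k-z_k\|^2}{2d_k}, \tag{4}$$

$$z_{k+1}=\frac{z_k-\gamma\,\eta(\alpha\zeta_k/b_k)\,\Gamma_k\sigma_k}{1+\varepsilon|\zeta_k|}. \tag{5}$$

The numerator is a clipped gradient step. The denominator pulls the estimate inward when the range changes, which restores the excitation.

### C. Control law

The agent is either *waiting* or *chasing*, and it is waiting before time $0$. After reading $d_k$ it updates its mode:

- A waiting agent starts a chase if $d_k\ge R_1$, and then resets $z_k=0$.
- A chasing agent ends its chase and waits if $d_k<R_0$.

A waiting agent applies $u_k=0$ and leaves $z_k$ unchanged. A chasing agent applies

$$u_k=z_k+\tfrac14\Gamma_k\sigma_k \tag{6}$$

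and updates by (4)–(5). The law does not use $\rho$ or a time horizon.

Since $\Gamma_kz_k=b_kz_k$ and $\|\Gamma_k\|\le\sqrt{b_k}$, we have $\|u_k\|^2\le1-b_k+b_k/2+b_k/16\le1$. Moreover, for $|\beta|\le\gamma$,

$$1-\|z_k-\beta\Gamma_k\sigma_k\|^2\ge b_k(1+2\beta z_k^\top\sigma_k-\beta^2)>0. \tag{7}$$

Hence the input is admissible and $\|z_{k+1}\|<1$.

## III. STABILITY

The letters $C,c$ denote positive absolute constants, independent of $\alpha$ and $n$. The letter $K$ denotes constants depending only on $\alpha$. Their values may change from line to line. We decrease $\alpha_0$ finitely many times.

Let $\mathcal F_k$ be generated by the target's randomness and $\sigma_0,\dots,\sigma_{k-1}$, and let $\mathbb E_k$ be the corresponding conditional expectation. The mode at time $k$ and $x_k,z_k,w_k$ are $\mathcal F_k$-measurable, while $\sigma_k$ is independent of $\mathcal F_k$. In one-step calculations we omit $k$ and mark time $k+1$ by a prime.

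For vectors in the unit ball, define $D(v_1,v_2)=1-v_1^\top v_2\ge\frac12\|v_1-v_2\|^2$. Equality holds for unit vectors. For every $t>0$,

$$D(v_1,v_3)\le(1+t)D(v_1,v_2)+(1+1/t)D(v_2,v_3). \tag{8}$$

To see this, extend each $v_i$ to a unit vector using its own extra coordinate. Each $2D(v_i,v_j)$ with $i\ne j$ is then a squared distance, and (8) follows from the triangle inequality.

The analysis uses the quantities

$$L=D(z,\theta),\quad \nu=D(w,\theta),\quad \Psi=\frac{L^2}{b},\quad \omega=\frac{\Psi}{1+\Psi}. \tag{9}$$

Here $L$ is the radial speed that the agent loses on average, and $\nu$ is the radial speed that the target loses. The function $\Psi$ is large when the excitation is too weak for the current error. It equals $1$ at the start of a chase.

### A. Stability of estimator states

For a chasing agent, put

$$y=\theta+\frac{w-z}{d},\quad \bar\theta=\frac{y}{\|y\|},\quad \kappa=\|\bar\theta-\theta\|+\|\theta'-\bar\theta\|.$$

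Since $d\ge R_0\ge8$, we have $\|y\|\ge1/2$. Also $x'=dy-\Gamma\sigma/4$, so $\bar\theta$ is the next bearing in the absence of excitation. Substitution in (4) gives the exact regression

$$\zeta=\tfrac d2(\|y\|^2-1)-\tfrac14y^\top\Gamma\sigma. \tag{10}$$

For every unit vector $e$ we have $D(z,e)\ge1-\|z\|\ge b/2$, and therefore

$$\|\Gamma e\|^2=bD(z,e)\big(2-D(z,e)\big)\le4D(z,e)^2. \tag{11}$$

**Lemma 1.** *Whenever the agent is chasing:*

i. $L\le4\omega$ *and* $D(u,\theta)\le3L/2$;

ii. $|\zeta|\le2\nu+2L$ *and* $\nu\le2|\zeta|+3L$;

iii. $-\nu\le d'-d\le2L-3\nu/4$;

iv. $\kappa^2\le C(L+\nu)/R_0^2$.

*Proof.* i. The bounds $L\le2$ and $L\le2\Psi$ give $L\le4\omega$. The second claim follows from (6) and (11).

ii. We have $\|w-u\|^2\le4\nu+6L$, $\|u-z\|^2\le b/16\le L/8$, and

$$\frac{d'^2-d^2}{2d}=D(u,\theta)-\nu+\frac{\|w-u\|^2}{2d}. \tag{12}$$

As $d\ge8$, it follows that $|\zeta+\nu|\le\nu/4+2L$. This implies both claims.

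iii. The difference $d'-d$ is at most the quantity (12), and at least $\theta^\top(w-u)\ge-\nu$.

iv. Normalization changes vectors in such a way that $\|\bar\theta-\theta\|\le2\|w-z\|/d$ and $\|\theta'-\bar\theta\|\le2\|u-z\|/(d\|y\|)$. Now use $\|w-z\|^2\le4\nu+4L$ and $\|u-z\|^2\le L/8$. ∎

The next theorem shows that $\Psi$ contracts at a rate of order $\varepsilon/\alpha$, while the target drives it with a gain of order only $\varepsilon$.

**Theorem 1.** *If the target is reactive and the agent is chasing at time $k$, there is a random variable $Y$ such that*

$$\Psi'\le(1+Y)\Psi+8\varepsilon(\nu+4\omega), \tag{13}$$

$$\mathbb E_kY\le-\frac{\varepsilon}{30\alpha},\qquad \mathbb E_kY^2\le\frac{C\varepsilon}{n},\qquad |Y|\le C\gamma. \tag{14}$$

*Proof.* Put $\beta=\gamma\eta(\alpha\zeta/b)$, $s=\varepsilon|\zeta|$, $\hat z=z-\beta\Gamma\sigma$ and $\bar L=D(z,\bar\theta)$. Define

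$$M_1=1+\beta\sigma^\top\Gamma\bar\theta/\bar L,\qquad M_2=1+2\beta z^\top\sigma-\beta^2.$$

Then $D(\hat z,\bar\theta)=M_1\bar L$. By (11), $|M_1-1|\le2\gamma$, and by (7), $1-\|\hat z\|^2\ge bM_2$.

Lemma 1.ii and 1.iv, together with $R_0=1/(\alpha\varepsilon)$, give

$$(1+1/\varepsilon)\kappa^2\le C\alpha^2(\varepsilon L+s)\le(\varepsilon L+s)/10.$$

Two applications of (8) with $t=\varepsilon$ now yield

$$\bar L\le(1+\varepsilon)L+(\varepsilon L+s)/10,$$

$$D(\hat z,\theta')\le(1+\varepsilon)M_1\bar L+(\varepsilon L+s)/10\le(1+4\varepsilon)M_1L+s.$$

Since $z'=\hat z/(1+s)$, we obtain

$$\begin{aligned}\Psi'&=\frac{(D(\hat z,\theta')+s)^2}{1-\|\hat z\|^2+2s+s^2}\le\frac{\big((1+4\varepsilon)M_1L+2s\big)^2}{(bM_2+s)+s}\\&\le\frac{(1+4\varepsilon)^2M_1^2L^2}{bM_2+s}+4s.\end{aligned} \tag{15}$$

The last step is the Cauchy–Schwarz inequality.

Let $\chi$ be the indicator of clipping, that is, of $\alpha|\zeta|>b$. Then $s\ge\chi b\varepsilon/\alpha$. Put $g=\Gamma\bar\theta/\bar L-z$. Because $\beta^2\le\varepsilon$ and $(\varepsilon/\alpha)^2\le\varepsilon$, Taylor's formula gives

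$$\frac{(1+4\varepsilon)^2M_1^2}{M_2+\chi\varepsilon/\alpha}\le1+Y,\qquad Y\triangleq2\beta g^\top\sigma-\frac{\chi\varepsilon}{\alpha}+C\varepsilon.$$

Lemma 1 gives $4s\le8\varepsilon(\nu+4\omega)$, so (15) implies (13). By (11), $\|g\|\le3$. Since $\mathbb E_k(g^\top\sigma)^2=\|g\|^2/n$ and $\varepsilon/\alpha=\gamma\alpha/n$, the last two bounds in (14) follow.

It remains to estimate the mean. By (11) and $\Gamma z=bz$,

$$g^\top\Gamma\bar\theta=b(2-\bar L)-b(1-\bar L)=b. \tag{16}$$

This holds for every estimate, even one pointing away from the target.

By (10), $\alpha\zeta/b=h-v^\top\sigma$, where $h$ and $v=\alpha\|y\|\Gamma\bar\theta/(4b)$ are $\mathcal F_k$-measurable. By symmetry about the axis $v$, there is a scalar $\mu$ with $\mathbb E_k[\eta(h-v^\top\sigma)\sigma]=-\mu v$. Pairing $\sigma$ with $-\sigma$ gives

$$\mu\|v\|^2=\mathbb E_k\Big[\tfrac12\big(\eta(h+v^\top\sigma)-\eta(h-v^\top\sigma)\big)v^\top\sigma\Big].$$

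The integrand is nonnegative. It equals $(v^\top\sigma)^2$ outside an event of probability at most $2P$, where $P=\mathbb E_k\chi$. Since $\mathbb E_k(v^\top\sigma)^4\le3\|v\|^4/n^2$, Cauchy–Schwarz yields

$$n\mu\ge\max\{0,\,1-\sqrt{6P}\}.$$

Treating $P\ge1/24$ and $P<1/24$ separately, we get $n\mu/4+P\ge1/24$. By (16), $g^\top v=\alpha\|y\|/4\ge\alpha/8$. Hence

$$\mathbb E_kY\le-\frac{\varepsilon}{\alpha}\Big(\frac{n\mu}{4}+P\Big)+C\varepsilon\le-\frac{\varepsilon}{30\alpha}.\qquad∎$$

### B. Stability of relative position states

Define

$$\lambda=\frac{\alpha^3}{400n},\qquad V_k=e^{\lambda d_k}(1+\Psi_k)^n.$$

**Lemma 2.** *Under the assumptions of Theorem 1,*

$$\mathbb E_k\log(1+\Psi')\le\log(1+\Psi)-\frac{\varepsilon\omega}{40\alpha}+8\varepsilon\nu, \tag{17}$$

$$\mathbb E_kV'\le Ve^{-\lambda(\omega+\nu/2)}. \tag{18}$$

*Proof.* By (13),

$$\log(1+\Psi')-\log(1+\Psi)\le\omega Y+8\varepsilon(\nu+4\omega).$$

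Taking expectations gives (17).

Next, $n\varepsilon=400\alpha\lambda$ and $|n\omega Y|\le C\alpha^2\le1$. Using (14) and $e^t\le1+t+t^2$ for $|t|\le1$, we find

$$\mathbb E_ke^{n\omega Y}\le\exp\big(-\tfrac{40}3\lambda\omega+C\alpha\lambda\omega\big).$$

Lemma 1 gives $d'-d\le8\omega-3\nu/4$. Therefore

$$\log\frac{\mathbb E_kV'}{V}\le\lambda\Big(-\frac{40}3\omega+8\omega-\frac34\nu+C\alpha(\omega+\nu)\Big),$$

which implies (18). ∎

We can now state the main result.

**Theorem 2.** *Fix $\alpha\in(0,\alpha_0]$, and let $\delta=1-\rho\ge0$, with $1/0=\infty$. The law of Section II has the following properties for all $n\ge2$ and $k\ge0$, with $K$ depending only on $\alpha$.*

i. *For every reactive target,*

$$\mathbb Ed_k\le\max\{d_0-\delta k/2,\,0\}+Kn^2+Kn\log\min\{k+1,\,1/\delta\}.$$

ii. *For every oblivious target, including the case $\rho=1$, and every $t\ge0$,*

$$\mathbb Ed_k\le d_0+Kn^2,\qquad \mathbb P(d_k>d_0+Kn^2+t)\le e^{-t/(Kn)}.$$

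*Proof.* Let $U_k=V_k$ if the agent is chasing at time $k$, and $U_k=0$ otherwise. Put $B=2^ne^{\lambda(R_1+1)}\le e^{Kn}$. A chase starting at a time $j\ge1$ has $R_1\le d_j\le R_1+1$, so $V_j\le B$. A waiting agent has $d_k<R_1$. Thus

$$e^{\lambda d_k}\le U_k+B,\qquad U_0\le2^ne^{\lambda d_0}. \tag{19}$$

i. Since $\nu\ge\delta$, (18) gives $\mathbb EU_{k+1}\le e^{-\lambda\delta/2}\,\mathbb EU_k+B$. Hence

$$\mathbb Ee^{\lambda d_k}\le2^ne^{\lambda(d_0-\delta k/2)}+B\min\Big\{k+1,\ 2+\frac2{\lambda\delta}\Big\}.$$

Jensen's inequality proves the claim.

ii. We condition on the trajectory, so that it is fixed. The logarithm in part i comes from allowing a new chase at every step. To remove it, we measure time by the target's manoeuvres. Put $R=2R_1$, $m_0=0$, and

$$m_{k+1}=m_k+\frac{w_k-m_k}{R},\quad a_k=D(w_k,m_k),\quad A(j,k)=\sum_{i=j}^{k-1}a_i.$$

These quantities are nonrandom, and $\|m_k\|\le1$. We show that a chase is forgotten exponentially fast on the clock $A$, and that few chases start per unit of this clock.

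*Step 1: forgetting.* Let $\psi_k=D(m_k,\theta_k)\in[0,2]$. We have $D(m',\theta)=(1-1/R)\psi+\nu/R$. During a chase, (8) with $t=1/(2R)$ and Lemma 1 give

$$R\psi'\le R\psi-\psi/2+2\nu+2R^2\kappa^2\le R\psi-\psi/2+K(\omega+\nu).$$

Also $a\le2\psi+2\nu$ by (8). Summing, we obtain a constant $K_1$, depending only on $\alpha$, such that a chase lasting from $j$ to $k$ satisfies

$$A(j,k)\le8R+K_1\sum_{i=j}^{k-1}(\omega_i+\nu_i/2).$$

By (18), $V_k\exp\big(\lambda\sum_{i=j}^{k-1}(\omega_i+\nu_i/2)\big)$, stopped at the end of the chase, is a supermartingale. Let $S_j$ be the event that a chase starts at $j\ge1$. It follows that

$$\mathbb E[U_k;\ \text{the current chase started at }j]\le\mathbb P(S_j)\,B\,e^{\lambda(8R-A(j,k))/K_1}. \tag{20}$$

*Step 2: a geometric inequality.* Let $G_k=d_k-x_k^\top m_k\in[0,2d_k]$. Suppose that $d'\le R$, and write $\tilde\nu=D(w,\theta')$. Since $d'-d\le\theta'^\top(w-u)$,

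$$G'-G\le D(u,\theta')-\tilde\nu+a-D(u,m)+\frac{d'}R\big(\tilde\nu-D(m,\theta')\big).$$

By (8), $\tilde\nu-D(m,\theta')\le\tilde\nu/2+a$. Hence

$$G'-G\le-\tilde\nu/2+2a+D(u,\theta')-D(u,m).$$

While waiting, $u=0$ and the last two terms cancel. While chasing, (8) and Lemma 1 give $\nu\le2\tilde\nu+\kappa^2$, $D(u,\theta')\le3L+\kappa^2$ and $\kappa^2\le(L+\nu)/100$. Thus, when $d'\le R$,

$$G'-G\le\begin{cases}2a,&\text{waiting},\\ 2a-\nu/5+16\omega,&\text{chasing}.\end{cases} \tag{21}$$

*Step 3: counting chases.* We claim that if $A(k_1,k_2)\le R_0$, the expected number of chases starting in $[k_1,k_2]$ is at most $3$.

Suppose that one chase ends at $j_0$ and the next starts at $j$, with $k_1\le j_0<j\le k_2$. Condition on $\mathcal F_j$. Let $N\ge j$ be the first time at which the new chase ends, the distance exceeds $R-2$, or $k_2$ is reached. The sums below run over $j\le i<N$.

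Since $G_{j_0}\le2R_0$, summing (21) from $j_0$ to $N-1$ gives

$$\sum\nu_i\le20R_0+80\sum\omega_i.$$

Since $\Psi_j=1$, optional stopping in (17) gives

$$\mathbb E_j\sum\omega_i\le40\alpha^2R_0+320\alpha\,\mathbb E_j\sum\nu_i.$$

Together these imply $\mathbb E_j\sum\nu_i\le40R_0$.

If the chase ends at $N$, Lemma 1.iii shows that $\sum\nu_i\ge R_1-R_0$. By Markov's inequality this has probability at most $40\alpha/(1-\alpha)\le1/4$. By (18), the probability that $d_N>R-2$ is at most

$$Be^{-\lambda(R-2)}=2^ne^{-\lambda(R_1-3)}\le1/4,$$

because $\lambda R_1=n/(400\alpha^3)$. Hence the new chase ends by time $k_2$ with conditional probability at most $1/2$.

This applies to every chase starting in the interval except possibly the first. The expected number of starts is therefore at most $1+\sum_{l\ge0}2^{-l}=3$.

*Step 4: summation.* Partition $\{1,\dots,k\}$ into the intervals on which $lR_0\le A(j,k)<(l+1)R_0$, for $l\ge0$. Step 3 applies to each of them. Using (20), and (18) for a chase starting at time $0$, we obtain

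$$\mathbb EU_k\le2^ne^{\lambda d_0}+3Be^{8\lambda R/K_1}\sum_{l\ge0}e^{-l\lambda R_0/K_1}.$$

Both $\lambda R$ and $\lambda R_0$ equal $n$ times a positive constant depending only on $\alpha$. With (19), this gives $\mathbb Ee^{\lambda d_k}\le e^{\lambda d_0+Kn}$. The inequalities of Jensen and Markov finish the proof. ∎

Because no speed margin is needed, the theorem can be applied link by link in a group.

**Corollary 1.** *Consider agents with a common sampling clock and a common speed limit, arranged in a rooted tree. Every agent except the root applies the law of Section II to its parent, and the seeds are independent. If the root's trajectory is independent of the seeds, then at every time the expected length of every link exceeds its initial length by at most $Kn^2$.*

*Proof.* A parent's trajectory is determined by the root's trajectory and the seeds of the child's ancestors. It is therefore an oblivious target for the child, with $\rho=1$. ∎

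**Remark 1.** The bound does not depend on the size or depth of the tree. The agents need no communication and no common coordinate frame.

## IV. LOWER BOUNDS

The following bounds hold even if the law knows $p_0$, $q_0$ and $\rho$. The targets may depend on the law and on $k$. Constants with subscript $n$ depend only on $n$, and auxiliary symbols are local to each proof.

### A. Oblivious target

**Theorem 3.** *Let $\rho\in[1/2,1]$ and $k\ge n^2$. For every control law there is a fixed trajectory with $\mathbb Ed_k\ge cn^2$.*

The scale $n^2$ is familiar from linear bandits [14]. Here the readings are exact, and the target creates the noise by varying its speed. We pass from Fisher information to mutual information as in [15]. For this we use the logarithmic Sobolev inequality on the unit sphere $S^m$ with its uniform probability measure [16]: if $F\ge0$ and $\sqrt F$ is Lipschitz, then

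$$\int F\log F-\Big(\int F\Big)\log\int F\le\frac2m\int\|\nabla\sqrt F\|^2. \tag{22}$$

*Proof.* It suffices to construct a random oblivious target that gives the bound for every fixed seed. Averaging then provides a fixed trajectory. For bounded $n$, a last step of length $1/2$ with a random sign gives $\mathbb Ed_k\ge1/2$. We may therefore assume that $n$ is large.

Let $T=\lfloor c_0n^2\rfloor$, where $c_0\le1$ is a small absolute constant. The target rests until time $k-T$. At time $k-T+j$ it is at $q_0+r_j\vartheta$, where $\vartheta$ is uniform on the unit sphere and $r_0=0$. The increments $r_j-r_{j-1}$ are independent of each other and of $\vartheta$, with density $h(s)=8\sin^2(4\pi s)$ on $[1/4,1/2]$. Extended by zero, $h$ is $C^1$ and $\sqrt h$ is Lipschitz. In particular $\int(h')^2/h<\infty$.

Write $x_{k-T}=de$ with $\|e\|=1$. Let $v_j$ be the agent's displacement over the next $j$ steps, so that $\|v_j\|\le j$. It is determined by the first $j-1$ new readings.

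With probability at least $1/4$ we have $a\triangleq e^\top\vartheta\in[0,1/32]$. Condition on such a value of $a$. Then $\vartheta=ae+\sqrt{1-a^2}\,\xi$, with $\xi$ uniform on the sphere $S^{n-2}\subset e^\perp$. After subtracting the known term $\|de-v_j\|^2$, the $j$-th squared reading is

$$Z_j=r_j^2+2r_j(ad-g_j),\qquad g_j=v_j^\top\vartheta. \tag{23}$$

We analyse a modified experiment, in which (23) uses $g_j=jf(v_j^\top\vartheta/j)$ instead. Here $f$ is a fixed smooth function with $|f|\le1/8$ and $f(t)=t$ for $|t|\le1/16$. The two experiments coincide unless the event

$$\mathcal E=\{|v_j^\top\vartheta|>j/16\text{ for some }1\le j\le T\}$$

occurs in the modified one.

In the modified experiment $Z_j>0$ almost surely, and $r_j$ is the unique positive root of (23). Moreover $N_j\triangleq r_j+ad-g_j\ge r_j/2\ge j/8$. Given $\xi$ and the earlier readings, $Z_j$ has density

$$\pi_j=\frac{h(r_j-r_{j-1})}{2N_j}.$$

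Let $\nabla$ be the spherical gradient in $\xi$, with all readings, and hence all $v_j$, held fixed. Differentiating (23) gives $\nabla r_j=(r_j/N_j)\nabla g_j$. We have $\|\nabla g_j\|\le Cj$. For $j\ge2$, the arguments of $f$ at times $j-1$ and $j$ differ by at most $2/j$. Therefore

$$|g_j-g_{j-1}|+\|\nabla g_j-\nabla g_{j-1}\|\le C,\qquad \Big|\frac{r_j}{N_j}-\frac{r_{j-1}}{N_{j-1}}\Big|\le\frac Cj.$$

It follows that $\|\nabla r_j-\nabla r_{j-1}\|\le C$ and $\|\nabla\log N_j\|\le C$ for all $j\ge1$. Hence $\mathbb E\|\nabla\log\pi_j\|^2\le C$.

Differentiating $\int\pi_j\,dZ_j=1$ shows that the vectors $\nabla\log\pi_j$ are martingale differences given $\xi$. This is legitimate because $\pi_j$ is $C^1$ in $\xi$ and has bounded support, on which $N_j\ge j/8$. Thus the joint density $F=\prod_j\pi_j$ satisfies $\mathbb E\|\nabla\log F\|^2\le CT$. Applying (22) to $F$ and integrating over $Z=(Z_1,\dots,Z_T)$ bounds the mutual information:

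$$I(\xi;Z)\le CT/n\le Cc_0n.$$

Let $Q$ be the product of the marginal laws of $\xi$ and $Z$. The event $\mathcal E$ requires $|v_j^\top\xi|>j/32$ for some $j$. The standard spherical cap bound gives $Q(\mathcal E)\le2Te^{-(n-1)/2048}$. Data processing for relative entropy then gives

$$\mathbb P(\mathcal E)\le\frac{I(\xi;Z)+\log2}{\log(1/Q(\mathcal E))}\le\frac12$$

for small $c_0$ and large $n$.

Outside $\mathcal E$, we have $d_k\ge x_k^\top\vartheta=ad+r_T-v_T^\top\vartheta\ge3T/16$. Altogether $\mathbb Ed_k\ge3T/128$. ∎

**Remark 2.** For $\rho=1$, a target running straight away from $p_0$ keeps $d_k\ge d_0$. Theorems 2 and 3 thus show that the minimax expected distance over oblivious targets is $\Theta(d_0+n^2)$ for every $k\ge n^2$.

### B. Deterministic laws and reactive target

The next lemma uses two target positions that the agent cannot tell apart, an idea also used in [9], [10]. With exact ranges, the two positions are separated by the agent's own forward motion.

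**Lemma 3.** *Let $\rho=1$ and let $X$ exceed a large absolute constant. There is $T\le CX^2\log X$ with the following property. For every deterministic law and after any history, a target taking independent uniform steps in the unit ball reaches distance at least $X$ within $T$ steps with probability at least $\exp(-C_nX^2\log^2X)$.*

*Proof.* We construct an auxiliary random target and then change measure. Since the law is deterministic, this target knows $u$ before each step. It maintains two candidates $x^\pm$ for the relative position, with a common norm $d$ and bearings $\theta^\pm$. Each time a pair is created, a fresh fair coin decides which candidate is real. The readings do not depend on this coin while the pair is maintained. The construction stops when the real distance is at least $X$.

Put $t=c/(X\log X)$, with $c$ small. Each nominal step below has length at most $1-t$, and leads to a relative position of norm in $[0.9,X+2]$. After each nominal step, apply the same random map $x\mapsto(1+\tau)Ox$ to all current candidates. With $t_1=t/(3X+6)$, the number $\tau$ is uniform on $[-t_1,t_1]$. The matrix $O$ is an independent uniform rotation conditioned on $\|O-I\|\le t_1$.

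This map moves each candidate by at most $t$, so the steps remain admissible. It preserves the equality of norms and the gap $\Delta=\|\theta^+-\theta^-\|$. The allowed rotations have Haar measure at least $c_nt_1^{n^2}$. Hence, given the past and the coins, the real step has density at most $X^{C_n}$ with respect to the uniform law on the ball.

*Opening.* Create two candidates by the steps $\pm0.9e$, where $e$ is a unit vector orthogonal to $x-u$. At the next step, one of them is at least $0.85$ away from the agent's new position. Select it and move it directly away by $0.9$. If it is real, the distance is now at least $3/2$.

Then repeat the following cycle.

1. *Split.* Let $r=(x-u)/\|x-u\|$, and let $e\perp r$ be a unit vector. Create two candidates by the steps $(1-2\cdot10^{-4})r\pm10^{-4}e$. The distance decreases by at most $2\cdot10^{-4}+t$, and $\Delta\ge2\cdot10^{-4}/(X+2)$.
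2. *Spread.* While both $\|u-\theta^\pm\|\le1/10$, move the candidates to $(d-t)(x^\pm-u)/\ell_\pm$, where $\ell_\pm=\|x^\pm-u\|\in[d-1,d-0.9]$. Each such step decreases the distance by at most $2t$.
3. *Flee.* Otherwise, select a candidate with $\|u-\theta\|>1/10$ and give it the step $(1-t)\theta$. Its distance increases by at least $D(u,\theta)-2t\ge1/200-2t$.

We bound the length of the spreading phase. The vectors $\theta^+-\theta^-$ and $\theta^++\theta^-$ are orthogonal, so $|u^\top(\theta^+-\theta^-)|\le\Delta/10$. This gives $|\ell_+-\ell_-|\le d\Delta/(10(d-1))$. For $9/8\le d<X$ it follows that

$$\Delta'^2=\frac{d^2\Delta^2-(\ell_+-\ell_-)^2}{\ell_+\ell_-}\ge\frac{d^2(d-1.1)}{(d-1)^2(d-0.9)}\Delta^2\ge\frac{d}{d-1}\Delta^2\ge\Big(1+\frac1X\Big)\Delta^2.$$

As $\Delta\le2$, the phase lasts at most $CX\log X$ steps. Choose the constant in $t$ so small that all losses over a cycle of this length total at most $1/400$. Then $d\ge9/8$ does hold throughout, and the selected candidate gains at least $1/400$ per cycle.

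Each selection is correct with conditional probability $1/2$. After a wrong selection, or after reaching $X$, let the target take uniform steps. It reaches $X$ within $T\le CX^2\log X$ steps with probability at least $2^{-400X-2}$. The joint density of its $T$ steps, relative to independent uniform steps, is at most $X^{C_nT}$. Dividing by this bound proves the lemma. ∎

**Theorem 4.** *Let $\rho=1$ and $n\ge2$, and let $k$ be sufficiently large in terms of $n$.*

i. *For every deterministic law there is a fixed trajectory with $d_k\ge c\sqrt{k/\log k}$.*

ii. *For every control law there is a reactive target with $\mathbb Ed_k\ge c_n\sqrt{\log k}/\log\log k$.*

*Proof.* The step $w=\theta$ never decreases the distance. A target that reaches distance $X$ can therefore keep it.

i. Take $X=c\sqrt{k/\log k}$, so that $T\le k$. By Lemma 3, some sequence of steps reaches $X$ by time $k$. Continue it with $w=\theta$. This is a fixed trajectory, because the law is deterministic.

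ii. Take $X=c_n\sqrt{\log k}/\log\log k$. Let the target take uniform steps until $d\ge X$, and use $w=\theta$ afterwards. For small $c_n$ and every fixed seed, Lemma 3 shows that each block of $T\le k^{1/4}$ steps succeeds with conditional probability at least $k^{-1/2}$. Hence $\mathbb P(d_k\ge X)\ge1/2$ for large $k$. ∎

**Remark 3.** Part i applies to all laws with deterministic excitation, including that of [1]. Lemma 3 also shows that a uniform random walk, which is oblivious, forces $\sup_kd_k=\infty$ almost surely under every law. Theorem 2.ii therefore cannot be strengthened to almost sure boundedness.

## V. CONCLUSION

With one exact range per period and randomized excitation, a saturated single integrator can follow any equally fast oblivious target at a bounded expected distance. The optimal order is $d_0+n^2$ step lengths, and the same bound holds on every link of a tree of identical agents. Reactive targets add at most a logarithmic term, whereas deterministic laws suffer polynomial growth in the worst case.

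The constants in our proofs are very large, so the theorems identify orders of growth and do not give a practical tuning. The law follows the target and does not dock at it. Range noise and odometry errors are not covered, and the exact growth rate against reactive targets remains open.
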